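# Sharp Thresholds for Community Detection and Classification in Hierarchical Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyzinski, Tang, Athreya, Park and Priebe showed that the subgraphs of a hierarchical stochastic blockmodel can be recovered perfectly and sorted into motifs when their number is fixed. We prove the same conclusion for up to order $n/\log n$ subgraphs of unequal sizes, with arbitrary latent position distributions as motifs. At the scale $n/\log n$ the constants in our conditions cannot be improved. Classification has a threshold of its own, given by a Chernoff coefficient between motifs modulo orthogonal transformations. Single linkage on kernel distances between spectral embeddings attains this threshold without knowing the motifs. Below the threshold, a pruned version attains the optimal error exponent. When edges between subgraphs are polynomially rare, the whole procedure runs in polynomial time and is sharp for every family of motifs.

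## 1 Introduction

Large networks in sociology and neuroscience are often thought to be assembled from many small communities of a few recurring kinds. This suggests two tasks: finding the communities, and deciding which of them are of the same kind. Lyzinski et al. [1] formalized both in the hierarchical stochastic blockmodel (HSBM), where the kinds are called *motifs*. Their main result [1, Theorem 9, Corollary 10, Theorem 12] gives perfect recovery of subgraphs and motifs. It assumes a fixed number of subgraphs, each of linear size, and average degree at least of order $\sqrt n\log^2 n$. Their motivating Friendster network, however, has about a million communities on sixty million vertices. We ask how far the theorem extends toward that scale.

For a fixed number of blocks, the sharp threshold for perfect clustering is due to Abbe and Sandon [2]. Hierarchical models are treated in [3, 4], and a version robust to monotone changes of the graph is in [5]. For arbitrarily many communities of equal size, Chen and Xu [6] locate the threshold up to constant factors; see [7] for unequal sizes. Gösgens and Dreveton [8] give an explicit sufficient condition for communities of logarithmic size, when the edge probability between communities is $o(n^{-4/5})$.

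Less is known about classification. The kernel test of [9], extended to sparser graphs in [10], compares two graphs at a time. Consistent clustering of graph populations is studied in [11], mainly for few large graphs. Chernoff information is known to bound the clustering error in mixture models from below, and to be attained in certain parametric families [12]. We know of no earlier sharp threshold for motif classification. Table 1 summarizes the comparison.

| Number of subgraphs | Perfect clustering | Motif classification | Reference |
|---|---|---|---|
| fixed | degree $\Omega(\sqrt n\log^2n)$ | consistent | [1] |
| fixed | sharp constant | not treated | [2, 3] |
| arbitrary | up to constants | not treated | [6] |
| arbitrary | sufficient condition | not treated | [8] |
| up to order $n/\log n$ | sharp constant at that order | sharp constant and error exponent at that order | this paper |

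*Table 1: Results on recovering and classifying subgraphs.*

The main idea concerns classification. When subgraphs are small and numerous, dissimilarities within a motif need not tend to zero. Instead, the empirical latent distributions of the subgraphs *fill* a Kullback–Leibler ball around their motif. The ball is convex, so single linkage connects it, and the balls of different motifs stay disjoint down to the information-theoretic threshold.

Several ingredients are borrowed. Sanov's theorem was applied to sampled graphs in [13], and limit sets of sample clouds are classical in extreme value theory [14]. Our pruning rule is Wishart's, as analyzed in [15]. Aligning embeddings before comparing them follows [10]. Our clustering procedures use the removal of large clusters first [16], local refinement [2], and edge filtering in the manner of clique and diamond percolation [17, 8].

Section 2 presents the model, the algorithms and the supporting results. Section 3 contains the main theorem and its converse, and Section 4 treats several levels. Section 5 concludes. The longer proofs are in the Appendix.

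## 2 Background

**Notation.** We write $L=\log n$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to one. For $W$ in the orthogonal group $O(d)$, $WF$ is the image of the measure $F$ under $W$. Throughout, $\epsilon\in(0,1/2)$ is fixed.

**Definition 1 (2-level HSBM).** Fix distributions $F_1,\dots,F_M$ on the closed unit ball of $\mathbb R^d$, each with nonnegative inner products on its support. Assume $F_u\ne WF_v$ for all $u\ne v$ and $W\in O(d)$. These distributions are the *motifs*.

The following may depend on $n$: an integer $R$, a probability vector $\pi$ on $[R]$, a surjection $\omega:[R]\to[M]$, and a sparsity factor $\rho\in(0,1]$. Each vertex $i\in[n]$ independently draws a label $\tau(i)\sim\pi$ and a latent position $X_i\sim F_{\omega(\tau(i))}$. Given these, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(P_{ij})$, where
$$P_{ij}=\rho\langle X_i,X_j\rangle\quad\text{if }\tau(i)=\tau(j).$$
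The other $P_{ij}$ are arbitrary functions of the labels and positions, and $A_{ii}=0$.

The *subgraphs* are $H_r=\tau^{-1}(r)$. Put $n_r=|H_r|$, $m_r=n\pi(r)$ and $m=\min_r m_r$. Every 2-level HSBM of [1] has this form, with finitely supported motifs. We keep the affinity assumption of [1] and need no subspace assumption.

**Assumption 1 (Affinity).** There are $p<q$, possibly depending on $n$, such that $P_{ij}\ge q$ within subgraphs and $P_{ij}\le p$ between subgraphs.

Three constants govern the problem. With $\beta_t(F,F')=\int (dF)^t(dF')^{1-t}$, they are
$$
\begin{aligned}
h=h(p,q)&=\max_{1/2\le t\le1}\big\{1-q^tp^{1-t}-(1-q)^t(1-p)^{1-t}\big\},\\
g&=\min_u\ \min_{x\in\operatorname{supp}F_u}\int\langle x,y\rangle\,dF_u(y),\\
J&=1-\max_{u\ne v}\ \sup_{W\in O(d)}\ \inf_{0<t<1}\beta_t(F_u,WF_v).
\end{aligned}
$$
We set $J=1$ if $M=1$. Note that $h\le q\le\rho$.

To compare subgraphs we use
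$$\|\mu-\nu\|_\kappa^2=\iint e^{-|x-y|^2}d(\mu-\nu)(x)\,d(\mu-\nu)(y),\qquad D(\mu,\nu)=\min_{W\in O(d)}\|\mu-W\nu\|_\kappa .$$
The norm $\|\cdot\|_\kappa$ is invariant under $O(d)$, so $D$ is a pseudometric. The norm also metrizes weak convergence of probability measures on the unit ball [18]. Since $1-\beta_{1/2}\ge \mathrm{TV}^2/2$ and $\|\cdot\|_\kappa\le2\,\mathrm{TV}$, we have $J\ge\min_{u\neq v}D(F_u,F_v)^2/8>0$ when $M\ge2$.

**Algorithm 1 (Detection and classification).** The inputs are $A,d,\rho$, an integer $k\ge1$ and a radius $\eta>0$.

1. Partition the vertices by Algorithm 2 or Algorithm 3.
2. For each part, with adjacency matrix $A_r$, compute $\widehat X^{(r)}=\rho^{-1/2}U_r\Lambda_r^{1/2}$ from the top $d$ eigenpairs of $|A_r|$. Let $\widehat\nu_r$ be the empirical distribution of its rows.
3. Set $\widehat S_{rr'}=D(\widehat\nu_r,\widehat\nu_{r'})$. Call $r$ and $r'$ neighbors if $\widehat S_{rr'}\le\eta$.
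4. Discard every $r$ with fewer than $k$ neighbors, counting itself. Return the connected components of the neighbor graph on the remaining indices.

For $k=1$, Step 4 is single linkage. If $M$ is known, one can then cut the dendrogram at $M$ classes instead of choosing $\eta$. Our proofs tolerate an additive error $o(1)$ in $\widehat S$, so a net of $O(d)$ with mesh $1/n$ suffices. Steps 2–4 therefore take polynomial time.

For the first clustering procedure, define $w_{ii}=0$ and
$$w_{ij}=A_{ij}\log\frac qp+(1-A_{ij})\log\frac{1-q}{1-p},\qquad w(T,T')=\sum_{i\in T,\,j\in T'}w_{ij}.$$
Let $K=\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p))$ and $\delta=L^{-1/4}$. A vertex set $Q$ is *cohesive* if every split of $Q$ into nonempty sets $T,T'$ satisfies
$$w(T,T')>0\quad\text{and}\quad w(T,T')\ge K\big(|T||T'|-\delta|Q|^2\big).\tag{1}$$

**Algorithm 2 (Peeling).** Start with the pool of all vertices. While the pool is nonempty, record a largest cohesive subset $Q$ of the pool, and remove from the pool both $Q$ and every $i$ with $w(i,Q)>0$. Finally, assign each vertex $i$ to the recorded set $Q$ that maximizes $w(i,Q)$.

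**Lemma 2.** *Suppose Assumption 1 holds with*
$$\epsilon q\le p\le(1-\epsilon)q,\qquad q\le1-\epsilon,\tag{2}$$
*and $mh\ge(1+\epsilon)L$. Then Algorithm 2 a.a.s. returns $\{H_1,\dots,H_R\}$.*

Algorithm 2 is an exhaustive search. When edges between subgraphs are rare, an efficient procedure is available.

**Algorithm 3 (Clique filtering).** Given $\alpha\in(0,1]$, let $k_0=\lfloor8/\alpha\rfloor+1$. Delete every edge that lies in no $k_0$-clique, and return the connected components.

**Lemma 3.** *Suppose $\rho=1$ and Assumption 1 holds with $q>0$ fixed. Suppose that, for a fixed $\alpha\in(0,1]$,*
$$p\le n^{-\alpha},\qquad\max_r m_r\le n^{\alpha/4},\tag{3}$$
*and $mg\ge(1+\epsilon)L$. Then Algorithm 3 a.a.s. returns $\{H_1,\dots,H_R\}$.*

We turn to classification. Let $\nu_r$ be the empirical distribution of the true latent positions in $H_r$, and let $S_{rr'}=D(\nu_r,\nu_{r'})$. The next result does not need affinity.

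**Theorem 4.** *Fix $\theta\in[0,1)$ and let $k=\lceil n^\theta\rceil$. Suppose each motif has at least $2k-1$ subgraphs, and*
$$m\rho\ge(1+\epsilon)L,\qquad mJ\ge(1-\theta+\epsilon)L.$$
*Run Steps 2–4 of Algorithm 1 on the true subgraphs. Then $\max_{r,r'}|\widehat S_{rr'}-S_{rr'}|\to0$ in probability. For every sufficiently small fixed $\eta$, a.a.s. exactly $M$ classes are returned, and they can be numbered so that fewer than $k$ subgraphs are discarded or misclassified.*

## 3 Detecting hierarchical structure in the HSBM

The critical case is the following *local-scale model*. Take $\rho=1$, $\pi(r)=1/R$ and $n/R=(\lambda+o(1))L$ for a fixed $\lambda>0$. Draw the $\omega(r)$ independently and uniformly from $[M]$, and let $P_{ij}=p$ between subgraphs.

We first illustrate the results. Let $p=0$, and let two motifs share the block probability matrix
$$B=\begin{bmatrix}0.9&0.5\\0.5&0.6\end{bmatrix},$$
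with block proportions $(0.8,0.2)$ and $(0.2,0.8)$. The two latent positions have different norms, so $W=I$ is optimal in the definition of $J$. Thus $J=0.2$ and $g=0.52$. The threshold for perfect clustering is $\lambda=1/0.52\approx1.92$, whereas the threshold for perfect classification is $\lambda=5$. At $\lambda=3$ every vertex can be placed in its subgraph, yet the best procedure misclassifies $n^{0.4+o(1)}$ subgraphs.

**Theorem 5 (Main theorem).** *Consider a 2-level HSBM satisfying Assumption 1, with any number of subgraphs. Suppose one of the following holds.*

*(a) Condition (2) holds, Step 1 uses Algorithm 2, and*
$$m\min(h,J)\ge(1+\epsilon)\log n.$$

*(b) Condition (3) holds with $\rho=1$ and $q>0$ fixed, Step 1 uses Algorithm 3, and*
$$m\min(g,J)\ge(1+\epsilon)\log n.$$

*Then Algorithm 1, with $k=1$ and any sufficiently small fixed $\eta$, a.a.s. recovers all subgraphs and their partition into motifs. Moreover, $\max_{r,r'}|\widehat S_{rr'}-S_{rr'}|\to0$ in probability. In case (b) the running time is polynomial.*

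*Proof.* By Lemma 2 or Lemma 3, Step 1 is a.a.s. perfect. Both cases imply $m\rho\ge(1+\epsilon)L$, since $h\le\rho$ and $g\le1$. Apply Theorem 4 with $\theta=0$. ∎

In the setting of [1], $m$ has order $n$, and (2) can be arranged by moving $p$ and $q$ slightly toward each other. Case (a) then applies as soon as $n\rho\ge C\log n$, for a constant $C$ depending on the model. At the local scale, none of the three constants can be improved.

**Theorem 6.** *The following statements hold in the local-scale model, even for estimators that know the motifs and all numerical parameters.*

*(i) Suppose $J<1$ and $0\le\theta<1-\lambda J$. Even given the true subgraphs, every estimator of $\omega$ a.a.s. makes more than $n^\theta$ errors, under every renumbering of the motifs.*

*(ii) Suppose $0<p<q<1$ are fixed, $P_{ij}=q$ within subgraphs, and $\lambda h<1$. Then every estimator recovers the partition into subgraphs with probability $o(1)$.*

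*(iii) The conclusion of (ii) also holds for arbitrary motifs if $p=0$, $g<1$ and $\lambda g<1$.*

**Corollary 7.** *In the local-scale model, fix any $M\ge2$ motifs, each with positive inner products on its support, and fix $\alpha\in(0,1]$.*

- *If $\lambda\min(g,J)>1$ and $p\le n^{-\alpha}$, subgraphs and motifs can a.a.s. be recovered perfectly in polynomial time.*
- *If $\lambda\min(g,J)<1$, no procedure can do so, even when $p=0$.*
- *If $1/g<\lambda<1/J$ and $p\le n^{-\alpha}$, the optimal error exponent is $1-\lambda J$. That is, at most $n^\theta$ misclassified subgraphs is achievable in polynomial time for $\theta>1-\lambda J$, and impossible for $\theta<1-\lambda J$.*

*Proof.* A.a.s. each motif has at least $R/(2M)$ subgraphs. Conditionally on $\omega$, the positive statements follow from Lemma 3 and Theorem 4. If $g=1$, every motif is a point mass at a unit vector, which forces $M=1$. Hence $g<1$, and Theorem 6 gives the negative statements. ∎

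## 4 Multilevel HSBM

A multilevel model is specified by a rooted tree, which may depend on $n$, whose internal nodes have at least two children. The vertices draw leaves and latent positions independently from a common distribution, and the edges are conditionally independent. We identify a node $H$ with the set of vertices whose leaves descend from it, and write $m_H=\mathbb E|H|$. *Level $j$* is the partition formed by the nodes of depth $j$ and the leaves of smaller depth.

**Assumption 2 (Multilevel affinity).** Each internal node $G$ has numbers $p_G,q_G$ satisfying (2), such that $P_{ij}\ge q_G$ within each child of $G$ and $P_{ij}\le p_G$ between different children of $G$.

**Theorem 8.** *Suppose Assumption 2 holds, and $m_H\,h(p_G,q_G)\ge(1+\epsilon)L$ whenever $H$ is a child of $G$. Apply Algorithm 2 recursively, supplying $(p_G,q_G)$ at each internal node. Then a.a.s. every node of the tree is recovered.*

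*Suppose further that each of a bounded number of levels satisfies Definition 1 and $mJ\ge(1+\epsilon)L$, with its own $m$ and $J$. Then Steps 2–4, with $k=1$ and small fixed $\eta$, a.a.s. classify all these levels perfectly.*

The depth and the numbers of children may grow with $n$. For a fixed model, every $m_H$ has order $n$ and the size conditions hold automatically. This gives the recovery conclusion of [1, Theorem 12].

## 5 Conclusion

Perfect detection and classification in the HSBM extend from boundedly many subgraphs to order $n/\log n$ of them. At that scale the two tasks have different thresholds, and single linkage on aligned embeddings is optimal for classification.

Some limitations remain. The constant $h$ is sharp over the class of affinity models at the local scale, and particular models may allow less. Unlike the spectral step of [1], Algorithm 2 is not efficient, and it takes $p,q$ as input in place of $R$. Any other perfect clustering method can replace it where one applies, because Theorem 4 does not depend on Step 1. We also keep the list of motifs fixed; a growing list would require quantitative large deviation bounds.

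## Appendix

We use four published results.

- **Sanov's theorem** [19, Section 6.2]. Let $\nu$ be the empirical distribution of $s$ independent draws from $F$. If $\mathcal C$ is weakly closed and $a<\inf_{\mathcal C}\mathrm{KL}(\cdot\|F)$, then $\mathbb P(\nu\in\mathcal C)\le e^{-as}$ for large $s$. If $\mathcal O$ is weakly open and $a>\inf_{\mathcal O}\mathrm{KL}(\cdot\|F)$, then $\mathbb P(\nu\in\mathcal O)\ge e^{-as}$ for large $s$. The function $\mathrm{KL}(\cdot\|F)$ is convex and lower semicontinuous.
- **Chernoff's theorem** [20]. As $s\to\infty$, $\big(\int\min(dF^{\otimes s},dF'^{\otimes s})\big)^{1/s}\to\inf_{0<t<1}\beta_t(F,F')$.
- **A spectral norm bound** [21, Corollary 3.12 and Remark 3.13]. Let $Z$ be a symmetric $N\times N$ matrix with independent centered entries, bounded by $1$, on and above the diagonal. Put $\sigma^2=\max_i\sum_j\mathbb EZ_{ij}^2$. Then $\mathbb P(\|Z\|\ge C\sigma+x)\le Ne^{-x^2/C}$ for a universal $C$.
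- **The Powers–Størmer inequality** [22]. For positive semidefinite $Y,Z$, we have $\|Y^{1/2}-Z^{1/2}\|_F^2\le\|Y-Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Since $n_r$ is binomial, for $a>0$ we have
$$\mathbb Ee^{-an_r}\le e^{-m_r(1-e^{-a})},\qquad\mathbb E\,n_re^{-an_r}\le m_re^{-(1-1/n)m_r(1-e^{-a})}.\tag{4}$$
The usual binomial tail bounds give $\zeta=\zeta(\epsilon)>0$ such that every binomial $Z$ with mean $\mu\ge(1+\epsilon/2)L$ satisfies
$$\mathbb P(\zeta\mu\le Z\le8\mu)\ge1-O(n^{-1-\epsilon/4}).\tag{5}$$
In particular, $m\ge(1+\epsilon)L$ implies $R\le n$ and, a.a.s., $\zeta m_r\le n_r\le8m_r$ for all $r$.

### Proof of Theorem 4

*Step 1: the embeddings are uniformly accurate.* Condition on labels and positions with $\min_r n_r\ge\zeta m$. Let $X$ be the matrix of latent positions in $H_r$, let $\widehat X=\widehat X^{(r)}$, and put $E=A_r-\rho XX^\top$. The diagonal of $E$ is bounded by $1$. Since $\rho n_r\ge\zeta L$, the spectral norm bound shows that a.a.s. $\|E\|=O(\sqrt{\rho n_r})$ for all $r$ simultaneously.

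By Weyl's inequality, all eigenvalues of $A_r$ are at least $-\|E\|$, and at most $d$ of them exceed $\|E\|$. Hence $\big\||A_r|-A_r\big\|\le2\|E\|$ and $\big\|\rho\widehat X\widehat X^\top-|A_r|\big\|\le\|E\|$. So $Y=\widehat X\widehat X^\top$ and $Z=XX^\top$ satisfy $\|Y-Z\|\le4\|E\|/\rho$, and $Y-Z$ has rank at most $2d$.

By the polar decomposition, $\|X^\top\widehat X\|_*=\|Z^{1/2}Y^{1/2}\|_*\ge\operatorname{tr}(Z^{1/2}Y^{1/2})$. Therefore
$$\min_W\|\widehat X-XW\|_F^2=\operatorname{tr}Y+\operatorname{tr}Z-2\|X^\top\widehat X\|_*\le\|Y^{1/2}-Z^{1/2}\|_F^2\le8d\|E\|/\rho .$$
Point masses at $x$ and $y$ are at $\kappa$-distance at most $\sqrt2|x-y|$. It follows that
$$D(\widehat\nu_r,\nu_r)^2\le\frac{16d\|E\|}{\rho n_r}=O(L^{-1/2}).$$
This proves the assertion about $\widehat S$. No eigengap was used, which matters because atypical subgraphs may have none.

*Step 2: the balls are separated.* The sets $\mathcal B_u(a)=\{\nu:\mathrm{KL}(\nu\|F_u)\le a\}$ are compact and convex. Define $a^*<\infty$ by
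$$1-e^{-a^*}=J\,\frac{1-\theta+\epsilon/2}{1-\theta+\epsilon}<J.$$
Let $\Delta$ be the least $D$-distance between $\mathcal B_u(a^*)$ and $\mathcal B_v(a^*)$ over $u\ne v$, with $\Delta=1$ if $M=1$.

We claim that $\Delta>0$. Otherwise compactness gives $\nu$, $W$ and $u\ne v$ such that $\mathrm{KL}(\nu\|F_u)$ and $\mathrm{KL}(\nu\|WF_v)$ are both at most $a^*$. Jensen's inequality under $\nu$ then gives, for every $t\in(0,1)$,
$$\beta_t(F_u,WF_v)\ge\exp\{-t\,\mathrm{KL}(\nu\|F_u)-(1-t)\,\mathrm{KL}(\nu\|WF_v)\}\ge e^{-a^*}>1-J.$$
This contradicts the definition of $J$. Fix $0<\eta<\Delta/4$ and put $\xi=\eta/10$.

*Step 3: each motif fills a ball.* By (4), $\mathbb E\sum_re^{-a^*n_r}\le n^{\theta-\epsilon/2}$. So a.a.s.
$$\sum_re^{-a^*n_r}\le k\quad\text{and}\quad n_{\min}:=\min_rn_r\ge\zeta m.$$
It suffices to work conditionally on an arbitrary sequence of label vectors with these two properties. The $\nu_r$ are then independent.

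Motif $u$ has at least $k$ subgraphs, so there is $a_{u,n}\in[0,a^*]$ with
$$\sum_{r:\,\omega(r)=u}e^{-a_{u,n}n_r}=k.$$
By a subsequence argument we may assume $a_{u,n}\to a_u$ for every $u$. Write $\mathcal B_u=\mathcal B_u(a_u)$. Call $r$ *regular* if $\nu_r$ is at $\kappa$-distance less than $\xi$ from $\mathcal B_{\omega(r)}$. We show that a.a.s.:

- **(A)** fewer than $k$ indices are irregular;
- **(B)** for each $u$ and each $\mu\in\mathcal B_u$, at least $k$ indices $r$ of motif $u$ satisfy $\|\nu_r-\mu\|_\kappa<\xi$.

The probability measures on the unit ball at distance at least $\xi$ from $\mathcal B_u$ form a compact set. By lower semicontinuity, the infimum of $\mathrm{KL}(\cdot\|F_u)$ over this set exceeds some $a>a_u$. By Sanov's theorem, the expected number of irregular indices of motif $u$ is at most
$$\sum_{r:\,\omega(r)=u}e^{-an_r}\le ke^{-(a-a_{u,n})n_{\min}}=o(k).$$
Markov's inequality gives (A).

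If $a_u=0$, then $\mathcal B_u=\{F_u\}$. In this case (B) follows from (A), because the motif has at least $2k-1$ subgraphs.

If $a_u>0$, cover $\mathcal B_u$ by finitely many open $\kappa$-balls of radius $\xi/2$ centered in $\mathcal B_u$. A ball with center $\mu$ contains $(1-x)\mu+xF_u$ for small $x>0$, and this measure has divergence at most $(1-x)a_u$. By Sanov's theorem there is $a<a_u$ such that the expected number of $\nu_r$ of motif $u$ in the ball is at least
$$\sum_{r:\,\omega(r)=u}e^{-an_r}\ge ke^{(a_{u,n}-a)n_{\min}}\gg k.$$
This number is a sum of independent indicators, so it is a.a.s. at least $k$. This proves (B).

*Step 4: linkage.* Assume (A), (B) and $\max|\widehat S_{rr'}-S_{rr'}|\le\xi$. By (B), every regular index has at least $k$ neighbors and is kept.

Take two regular indices of motif $u$, and points of $\mathcal B_u$ within $\xi$ of their empirical distributions. The segment between these points lies in $\mathcal B_u$. Subdivide it into steps of length at most $\xi$, and apply (B) at each division point. This gives a chain of regular indices with consecutive entries of $\widehat S$ at most $4\xi<\eta$. So the regular indices of each motif lie in one component.

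By (A), every kept index has a regular neighbor. Suppose two kept indices, equal or adjacent, had regular neighbors of different motifs. The triangle inequality would give $\Delta\le3(\eta+\xi)+2\xi<4\eta$, a contradiction. Hence there are exactly $M$ components, and only irregular indices can be discarded or misclassified. ∎

### Proofs of Lemma 2 and Theorem 8

Put $c=-\log(1-h)$. We first treat a deterministic partition.

**Proposition 9.** *Fix $\gamma\in(0,1/2)$. Let $H_1,\dots,H_R$ be disjoint nonempty subsets of $[n]$. Suppose the edges on their union are independent and satisfy Assumption 1 and (2). If*
$$\Sigma:=\sum_rn_re^{-(1-\gamma)cn_r}\le n^{-\gamma},$$
*then Algorithm 2, run on the union, returns these sets with probability $1-O(\Sigma+n^{-2})$. The implied constant depends only on $\epsilon$ and $\gamma$.*

*Proof.* Let $t\in[1/2,1]$ attain $h$. For a single weight $w$, with the subscript denoting the edge probability,
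$$\mathbb E_pe^w=1,\qquad\mathbb E_pe^{tw}=\mathbb E_qe^{-(1-t)w}=e^{-c},\qquad\mathbb E_qw=K.\tag{6}$$
Jensen's inequality gives $c\le(1-t)K\le K/2$. Also $c\ge(\sqrt q-\sqrt p)^2/2$ and $K\le q\log(q/p)$. Thus, by (2), both $c$ and $K$ have order $q$. Moreover $-O(c)\le w\le O(1)$ and $\operatorname{Var}_qw=O(q)$.

Let $V_s$ be the union of the $H_r$ with $n_r\le s$. The hypothesis on $\Sigma$ implies
$$cn_r\ge\gamma L,\qquad n_r=\Omega(L),\qquad|V_s|\le e^{(1-\gamma)cs}.\tag{7}$$

The *pieces* of a set $Q$ are the nonempty sets $Q\cap H_r$. Let $z(Q)$ count the vertices in pieces of size at most $\gamma|Q|/2$. Let $w_\times(Q)$ be the total weight of unordered pairs in different pieces. Call $i\in H_r$ *exposed* if $w(i,H_{r'})\ge-\gamma L/2$ for some $r'\ne r$ with $n_{r'}\ge n_r/2$. Put $b=\lceil12/\gamma^2\rceil$.

*Step 1: a good event.* With probability $1-O(\Sigma+n^{-2})$, the following hold for all $r$ and all $s\in[n]$.

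- **(E1)** $w(T,T')\ge K|T||T'|-\delta Kn_r^2/2$ for all disjoint $T,T'\subseteq H_r$.
- **(E2)** $w(T,H_r\setminus T)\ge\gamma cn_r|T|/2$ for all $T\subseteq H_r$ with $1\le|T|\le\gamma n_r/2$.
- **(E3)** $w_\times(Q)\le(1-\gamma)cs\,z(Q)+(2/\gamma)(s+L)+4L$ for all $Q\subseteq V_s$.
- **(E4)** $w(T,H_r)<-\gamma cn_r|T|/4$ for all $T\subseteq V_{(1+\gamma/2)n_r}\setminus H_r$ with $|T|\ge b$.
- **(E5)** $H_r$ contains fewer than $b$ exposed vertices.
- **(E6)** $w(i,H_r)-w(i,H_{r'})\ge\gamma L$ for all $i\in H_r$ and $r'\ne r$.

Each property is preserved by adding edges within subgraphs and deleting edges between them. By coupling, we may therefore assume that the edge probabilities are exactly $q$ and $p$.

For (E1), Bernstein's inequality bounds the failure probability for one pair of sets by $\exp(-\Omega(\delta^2qn_r^2))\le\exp(-\Omega(n_r\sqrt L))$. By (7), this absorbs the $3^{n_r}$ choices of sets and the choice of $r$.

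For (E2), (6) shows that a set of size $j$ fails with probability at most
$$e^{\gamma cn_rj/2-cj(n_r-j)}\le e^{-(1-\gamma)cn_rj}.$$
There are at most $n_r^j$ such sets, so the total is $O(\Sigma)$.

For (E3), a set has fewer than $2/\gamma$ pieces that are not counted by $z$. So at most $|V_s|^z(n2^s)^{2/\gamma}$ sets $Q\subseteq V_s$ have $z(Q)=z$. By (6), $\mathbb P(w_\times(Q)\ge x)\le e^{-x}$. Using (7), each pair $(s,z)$ contributes at most $n^{-4}$.

For (E4), (7) gives at most $e^{(1-\gamma/2)cn_rj}$ sets of size $j$. Each fails with probability at most $e^{-(1-\gamma/4)cn_rj}$. The total is at most $n\sum_{j\ge b}n^{-\gamma^2j/4}=O(n^{-2})$.

For (E5), the vertices of $H_r$ are exposed independently. The expected number exposed is at most $n^{\gamma/2}\sum_{r'}2n_{r'}e^{-cn_{r'}}\le2n^{-\gamma/2}$. The total failure probability is thus at most $n(2n^{-\gamma/2})^b=O(n^{-2})$.

For (E6), put $Y=w(i,H_r)$ and $Z=w(i,H_{r'})$. These are independent, and $Y\ge0$ under (E2). Since $t\ge1-t$,
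$$\mathbb P(Y\ge0,\ Z>Y-\gamma L)\le n^\gamma\,\mathbb Ee^{tZ}\,\mathbb Ee^{-(1-t)Y}=n^\gamma e^{-cn_{r'}}e^{-c(n_r-1)}.$$
The sum over $i$ and $r'$ is $O(n^\gamma\Sigma^2)=O(\Sigma)$.

*Step 2: the induction.* Assume (E1)–(E6) and let $n$ be large. We show that each round *processes* a new subgraph $H_r$, in the sense that it records a set $Q$ with $|Q\triangle H_r|\le3b$. We maintain the following invariant: the pool contains no vertex of a processed subgraph, and it contains every unexposed vertex of the other subgraphs.

Let $H$ be a largest unprocessed subgraph, and let $s=|H|$. The pool lies in $V_s$, and by (E5) it omits fewer than $b$ vertices of $H$.

The part of $H$ in the pool is cohesive. To see this, split it into $T,T'$ with $|T|\le|T'|$. The second inequality in (1) follows from (E1), and so does the first when $|T|>\gamma s/2$. Otherwise (E2) and (7) give $w(T,T')\ge|T|(\gamma cs/2-O(1))>0$. Hence the recorded set $Q$ has size $N\ge s-b$.

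*Step 3: $Q$ is close to one subgraph.* Let $N_\times$ count the pairs in different pieces of $Q$. Assign the pieces independently and uniformly to two sides, and average the second inequality in (1), which is trivial when a side is empty. Together with (E3), this gives
$$KN_\times-2\delta KN^2\le w_\times(Q)\le(1-\gamma)cs\,z(Q)+O(s).$$
We have $N_\times\ge z(Q)(1-\gamma/2)N/2$ and $c\le K/2$. Also $s\le N+b$ and $KN\to\infty$. Dividing by $K$ therefore gives
$$N_\times\le\frac{1-\gamma}{1-\gamma/2}(1+o(1))N_\times+o(N^2).$$
Thus $N_\times=o(N^2)$. The largest piece, say $Q\cap H_r$, has at least $N-2N_\times/N=(1-o(1))N$ vertices. The subgraph $H_r$ is unprocessed, and $n_r\le s\le N+b$. It follows that $n_r=(1-o(1))s$ and $|H_r\setminus Q|=o(n_r)$.

Put $T=Q\setminus H_r$, which lies in $V_{(1+\gamma/2)n_r}$. Cohesion gives $w(T,Q\cap H_r)\ge0$, and every weight is at least $-O(c)$. Hence $w(T,H_r)\ge-o(cn_r)|T|$, and (E4) forces $|T|<b$. Then $|H_r\setminus Q|=n_r-N+|T|\le2b$, so $|Q\triangle H_r|\le3b$. In particular,
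$$w(i,Q)=w(i,H_r)+O(1)\quad\text{for every }i.\tag{8}$$

*Step 4: the invariant persists.* By (8) and (E2) for single vertices, all of $H_r$ leaves the pool. Any other vertex that leaves has $w(i,Q)>0$; for $i\in Q$ this follows from cohesion. Such a vertex is exposed, by (8) and $n_r\ge s/2$. So the invariant is maintained.

After $R$ rounds the pool is empty. By (8) and (E6), the final assignment is correct for every vertex. ∎

*Proof of Lemma 2.* Take $\gamma=\epsilon/5$. Concavity gives $1-e^{-(1-\gamma)c}\ge(1-\gamma)h$, and $(1-\gamma)(1+\epsilon)\ge1+3\gamma$. By (4), for large $n$,
$$\mathbb E\,n_re^{-(1-\gamma)cn_r}\le m_rn^{-1-2\gamma}.\tag{9}$$
Thus $\mathbb E\Sigma\le n^{-2\gamma}$, and a.a.s. $\Sigma\le n^{-\gamma}$. By (5), a.a.s. no subgraph is empty. Apply Proposition 9 conditionally on the labels and positions. ∎

*Proof of Theorem 8.* If $G'$ is an internal child of $G$, then $q_G\le p_{G'}\le(1-\epsilon)q_{G'}$. Also $q_G\ge h(p_G,q_G)\ge1/n$. So the tree has depth $O(L)$. It has at most $n$ leaves, and hence at most $n$ internal nodes. By (5), a.a.s. no leaf is empty.

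Let $\Sigma_G$ be the sum in Proposition 9 for the children of $G$. Summing (9) over all depths gives $\mathbb E\sum_G\Sigma_G=O(Ln^{-2\gamma})$. So a.a.s. $\sum_G\Sigma_G\le n^{-\gamma}$.

Now condition on the leaves and positions. The probability that Algorithm 2 fails on the true vertex set of some internal node is $O(\sum_G\Sigma_G+n^{-1})=o(1)$. If it fails on none, the recursion is correct by induction on depth.

At each level to be classified, $h(p_G,q_G)\le q_G\le\rho$ for the parent $G$ of every part. Hence $m\rho\ge(1+\epsilon)L$, and Theorem 4 applies with $\theta=0$. ∎

### Proof of Lemma 3

Given $\tau(i)=r$ and $X_i$, the number of neighbors of $i$ in $H_r$ is binomial with mean at least $(1-1/n)m_rg$. By (5), there is a constant $a>0$ such that a.a.s. every vertex of every $H_r$ has at least $an_r$ neighbors in $H_r$. Also a.a.s. $\zeta L\le n_r\le8n^{\alpha/4}$ for all $r$. The probability bounds below are conditional on labels and positions with these sizes.

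*No clique meets two subgraphs.* A $k_0$-set that meets $j\ge2$ subgraphs contains at least $(j-1)k_0/2$ pairs in different subgraphs. There are $O(n^{j+\alpha k_0/4})$ such sets. The expected number that are cliques is
$$O\big(n^{j+\alpha k_0/4-\alpha(j-1)k_0/2}\big)=O\big(n^{(j-1)(2-\alpha k_0/4)}\big)=o(1).$$
So a.a.s. every edge between subgraphs is deleted.

*Each subgraph stays connected.* Let $y=(a/6)(q/4)^{k_0+1}$. A.a.s., any two disjoint sets $T,T'\subseteq H_r$ of size at least $yn_r$ are joined by at least $q|T||T'|/2$ edges. Indeed, the failure probability is at most $\sum_r3^{n_r}e^{-qy^2n_r^2/8}=o(1)$.

Splitting a set $T\subseteq H_r$ with $|T|\ge3yn_r$ into halves shows that some vertex of $T$ has at least $q|T|/4$ neighbors in $T$. Pass to that neighborhood and repeat. We find that every subset of $H_r$ of size at least $3y(4/q)^{k_0}n_r=qan_r/8$ contains a $k_0$-clique.

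The neighbors that a vertex loses in Algorithm 3 contain no $(k_0-1)$-clique. So each vertex loses fewer than $qan_r/8$ edges inside $H_r$, and each component in $H_r$ has at least $an_r/2$ vertices. If there were two components, some vertex of one would have at least $qan_r/4$ edges to the other, all of them deleted. This is a contradiction. ∎

### Proof of Theorem 6

We begin by counting small subgraphs. Fix $y\in(0,1)$ with $\lambda(1-y)<1$. Let $s=\lfloor\lambda yL\rfloor$, and let $N_s$ be the number of subgraphs of size $s$. Since $s,m=O(L)$, the multinomial formula gives
$$\mathbb P(n_1=s)\sim e^{-m}m^s/s!,\qquad\mathbb P(n_1=n_2=s)\sim\mathbb P(n_1=s)^2.$$
By Stirling's formula, $y^s\,\mathbb EN_s=n^{1-\lambda(1-y)+o(1)}\to\infty$. Chebyshev's inequality then gives, a.a.s.,
$$N_sy^s=n^{1-\lambda(1-y)+o(1)}.\tag{10}$$

**(i)** Choose $u\ne v$, $W$ and $y>0$ such that
$$y<\inf_{0<t<1}\beta_t(F_u,WF_v)\quad\text{and}\quad1-\lambda(1-y)>\theta.$$
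Replace $F_v$ by $WF_v$, which does not change the joint law of $(A,\tau,\omega)$. Reveal all labels and latent positions. The graph then carries no further information about $\omega$, and the $\omega(r)$ are independent under the posterior.

By Chernoff's theorem, for large $s$ the Bayes error for a subgraph of size $s$ satisfies
$$e_s\ge M^{-1}\int\min(dF_u^{\otimes s},dF_v^{\otimes s})\ge y^s.$$
Given the data and any internal randomness, the errors of an estimator are independent, and each is at least as likely as under the Bayes rule. So, given $\tau$, their number stochastically dominates $\mathrm{Bin}(N_s,y^s)$. By (10) it a.a.s. exceeds $n^\theta$. A union bound over the $M!$ renumberings finishes the proof of (i).

For (ii) and (iii), it suffices to find, a.a.s., $j_n\to\infty$ distinct partitions whose posterior probability is at least that of the true partition. The true partition then has posterior probability at most $1/j_n$. Hence any estimator succeeds with probability at most $1/j_n+o(1)$.

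**(ii)** Let $t$ attain $h$, and take $y=1-h=e^{-c}$. Put
$$x=\frac{q^tp^{1-t}}y,\qquad\mu=x\log\frac qp+(1-x)\log\frac{1-q}{1-p}.$$
Here $\mu$ is the derivative in $t$ of $\log\big(q^tp^{1-t}+(1-q)^t(1-p)^{1-t}\big)$. Since $h>0$, we have $t<1$. Optimality of $t$ therefore gives $\mu\ge0$ and $(2t-1)\mu=0$. Direct calculation shows that the Bernoulli divergences are
$$\mathrm{KL}(x\|q)=c-(1-t)\mu,\qquad\mathrm{KL}(x\|p)=c+t\mu.$$
With $j=\lfloor xs\rfloor$, Stirling's formula gives
$$\mathbb P(\mathrm{Bin}(s-1,q)=j)=y^se^{(1-t)\mu s}n^{o(1)},\qquad\mathbb P(\mathrm{Bin}(s,p)=j+1)=y^se^{-t\mu s}n^{o(1)}.$$

Condition on $\tau$, and divide the subgraphs of size $s$ as evenly as possible into *donors* and *receivers*. Mark the first vertex of a donor if it has exactly $j$ neighbors in that donor. By (10), the number of marked vertices is binomial with mean $n^{1-\lambda h+o(1)}e^{(1-t)\mu s}\to\infty$.

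Given the marks, count the pairs consisting of a marked vertex and a receiver in which it has exactly $j+1$ neighbors. Different pairs involve disjoint edges, so this count is binomial. Its mean is a.a.s.
$$n^{2(1-\lambda h)+o(1)}e^{(1-2t)\mu s}=n^{2(1-\lambda h)+o(1)}\to\infty.$$
For each counted pair, moving the vertex to the receiver multiplies the likelihood by $q/p>1$. The prior probability of a partition depends only on its number of parts, which is unchanged. Different pairs give different partitions, as required.

**(iii)** Choose $g'\in(g,1)$ with $\lambda g'<1$, and take $y=1-g'$. For some $u$, the open set $\{x:\int\langle x,z\rangle\,dF_u(z)<g'\}$ meets the support of $F_u$, and so has positive $F_u$-measure.

Given $\tau$, the first vertices of the subgraphs of size $s$ are therefore isolated independently, each with probability $\Omega(y^s)$. By (10), the number of these that are isolated tends to infinity in probability.

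Exchanging two isolated vertices fixes the graph. Since the model is exchangeable in the vertices, it also preserves the posterior probability of a partition. Exchanging one of these vertices with each of the others gives distinct partitions, because $s\ge2$. ∎
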